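\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\newcommand{\real}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\ind}{{\bf 1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A larger subcritical region for the clan of descendants in perfect simulation of repulsive point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dominated coupling from the past samples the hard core gas quickly whenever the clan of descendants of a point has finite expected size. For intensity $\lambda$ and exclusion distance $R$ in the plane, Huber, McCall, Rozenfeld and Xu proved finiteness for $\lambda R^2<0.4503\ldots$, and their simulations put the transition near $0.625$. We prove finiteness for $\lambda R^2\le 1.65/\pi=0.5252\ldots$. We also show that the expected size is finite at every intensity below the threshold for survival of the clan, and we give a criterion for general repulsive pair interactions in any dimension.
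\end{abstract}

\section{Introduction}

The hard core gas is the simplest model of a random pattern whose points keep away from each other. It is a Poisson process of intensity $\lambda$, conditioned to have no two points within distance $R$. Kendall and M{\o}ller~\cite{KM} showed how to sample it exactly by dominated coupling from the past (dcftp). Their method is fast if the \emph{clan of descendants} of a point, which contains all later births that the point could influence, has finite expected size. This is so below a critical intensity, called the artificial phase transition in~\cite{HMRX}.

Comparison with a branching process shows that in the plane the expected size is finite for $\lambda R^2<1/\pi=0.3183\ldots$; see \cite{FFG,Huber}. Huber, McCall, Rozenfeld and Xu~\cite{HMRX} raised the constant to $8/(3\sqrt3+4\pi)=0.4503\ldots$, using a potential function built from the number of points and the area that they cover. We know of no later improvement in the plane. For one-dimensional loss networks, Garcia and Mari\'c~\cite{GM} improved the branching bound by following two generations at a time.

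Here the constant is raised to $0.5252\ldots$. Instead of choosing an explicit potential function, we work with the exact one, which is either the expected clan size or the survival probability. This function is unknown, but it is submodular. The use of submodularity to bound a critical value goes back to Harris~\cite{Harris} and Griffeath~\cite{Griffeath} for the contact process. We add two ingredients. The first is a quantitative form of submodularity, which says that further points can account for only part of the overlap between two clans. The second is an identity that accounts exactly for the births near one point, using the fact that they form a Poisson process. To pass from extinction to finite expected size, we adapt an argument of Swart~\cite{Swart}.

Other exact samplers are known to be efficient at higher intensities. Huber's chain with swap moves~\cite{Huber} reaches $\lambda\pi R^2<2$. The sampler of Anand, G\"obel, Pappik and Perkins~\cite{AGPP}, combined with the spatial mixing theorem of G\"obel et al.~\cite{GJMPPS}, reaches $\lambda\pi R^2<7.55$. Those results do not bound the clan, which is our subject.

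Section~\ref{SEC:chain} describes the birth death chain, and Section~\ref{SEC:dcftp} defines the clan and relates it to dcftp. Section~\ref{SEC:bounding} states and proves the main result. Section~\ref{SEC:general} treats other repulsive processes, and Section~\ref{SEC:conclusion} compares the new bound with the experiments in~\cite{HMRX}.

\section{The hard core gas and its birth death chain}
\label{SEC:chain}

Put $\beta=\lambda\pi R^2$ and rescale lengths so that $R=1$. Write $B_x$ for the closed unit disk about $x$, $B=B_0$, and $B(F)=\bigcup_{x\in F}B_x$. Until Section~\ref{SEC:general}, all planar integrals are taken with respect to area divided by $\pi$. We call this measure $\mu$, so $\mu(B)=1$. For a finite set $F$, the sets $F+y$ and $F-x$ are obtained by adding and removing a point.

Births are proposed according to a Poisson process in space and time with intensity $\beta\,dy\,dt$. Every proposal, and every point present initially, stays alive for an independent exponential time of mean $1$. In Preston's chain~\cite{Preston} on a bounded window $S$, a proposal $y\in S$ is accepted if the current configuration has no point in $B_y$, and it is removed when it dies. The hard core gas on $S$ is stationary for this chain. Accepting every proposal in $S$ gives the dominating chain, whose stationary law is the Poisson process.

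\section{Dominated coupling from the past}
\label{SEC:dcftp}

The clan of a finite set $F$ starts as $F$. A proposal joins it if it is born within distance $1$ of a living member. We work on the whole plane, since restricting proposals to a window can only shrink the clan. Let $C^F_t$ be the set of members alive at time $t$, and let $C_t=C_t^{\{0\}}$. This is a Markov process with generator
\[
Lf(F)=\sum_{x\in F}[f(F-x)-f(F)]+\beta\int_{B(F)}[f(F+y)-f(F)]\,dy .
\]
Its growth is dominated by a Yule process of rate $\beta$. Hence Dynkin's formula and the backward equation apply whenever $|f(F)|$ grows at most linearly in $\#F$. Clans built from the same proposals and lifetimes are additive:
\begin{equation}\label{EQ:add}
C_t^{F\cup G}=C_t^F\cup C_t^G .
\end{equation}

Let $N(F)=\int_0^\infty\mean\,\#C^F_t\,dt$, which is the expected number of points that ever belong to the clan of $F$. Let $\Theta(F)$ be the probability that this clan never dies out. Write
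\[
\chi(\beta)=N(\{0\}),\qquad \theta(\beta)=\Theta(\{0\}).
\]
Both increase with $\beta$. The expected number of births and deaths in the clan of one point is $2\chi-1$.

The algorithm of~\cite{KM} starts at time $-T$ with an upper chain equal to the dominating configuration and an empty lower chain. It succeeds if the two agree at time $0$. They can disagree about a proposal only if they already disagree about a living point within distance $1$ of it. So all disagreements lie in the clan of the initial configuration.

By \eqref{EQ:add} and the Markov property, $\mean\,\#C_t$ is submultiplicative in $t$. If $\chi<\infty$, it is at most $1/2$ for some $t\le2\chi$. The probability of failure is then at most
\[
\beta\mu(S)\,2^{-\lfloor T/(2\chi)\rfloor},
\]
so $T$ of order $\log\mu(S)$ suffices.

\section{Bounding the size of the clan}
\label{SEC:bounding}

\begin{theorem}\label{THM:main}
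If $\lambda\le 1.65/(\pi R^2)$, then the expected number of births and deaths in the clan of descendants of a point is less than $2200$.
\end{theorem}

The range of $\lambda$ is more than $16\%$ larger than that of \cite[Theorem 1]{HMRX}. The proof also uses the next result, which shows that the thresholds for infinite expected size and for survival coincide. For the contact process on the lattice, this coincidence is due to Bezuidenhout and Grimmett~\cite{BG}; see also \cite{AJ,Swart}.

\begin{theorem}\label{THM:sharp}
If $\chi(\beta)=\infty$, then $\theta(\beta')\ge1-\beta/\beta'$ for every $\beta'>\beta$.
\end{theorem}

The proofs come after some notation and four lemmas. Call a measurable, translation invariant function $H$ on finite sets a \emph{potential with drift} $\delta\ge0$ if it is increasing and submodular, and
\[
H(\emptyset)=0,\qquad H(\{0\})=1,\qquad LH(F)=-\delta\,\#F .
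\]
If $\chi<\infty$, then $N/\chi$ is a potential with drift $1/\chi$. If $\theta>0$, then $\Theta/\theta$ is a potential with drift $0$. In both cases the equation follows by conditioning on the first jump. Monotonicity and submodularity follow from \eqref{EQ:add}, since $N(F)$ is the expected size of a union indexed by $F$, and $\Theta(F)$ is the probability of a union indexed by $F$.

Fix a potential $H$. Borrowing the notation of information theory, put
\[
H(F\mid G)=H(F\cup G)-H(G),\qquad I(F;F'\mid G)=H(F\mid G)-H(F\mid F'\cup G).
\]
We omit $G$ when it is empty, and we omit set braces. The quantity $I(F;F'\mid G)$ is nonnegative, symmetric in $F$ and $F'$, and increasing in each of them. Finally, let
\[
h(w)=I(0;w)=2-H(\{0,w\})\in[0,1].
\]
This measures the overlap between the clans of $0$ and $w$, and $I(a;b)=h(b-a)$.

Submodularity alone gives $I(a;b\mid G)\ge0$. The first lemma improves on this. Set
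\[
(c_0,c_1,c_2,c_3,c_4)=(1,\ 0.243,\ 0.079,\ 0.028,\ 0.0085),\qquad c_n=0\quad(n\ge5).
\]

\begin{lemma}\label{LEM:screen}
Let $\beta\le1.651$. If $a,b$ are distinct points not in $G$, and $\#G=n$, then
\[
I(a;b\mid G)\ge c_n\,h(b-a).
\]
\end{lemma}

\begin{proof}
For each $F$, the process $H(C^F_t)+\delta\int_0^t\#C^F_s\,ds$ is a martingale. By \eqref{EQ:add},
\[
M_t:=I(C^a_t;C^b_t\mid C^G_t)=H(C_t^{G+a})+H(C_t^{G+b})-H(C_t^{G+a+b})-H(C_t^G).
\]
The same combination with $\#$ in place of $H$ is nonnegative. So $M_t$ is a nonnegative supermartingale.

Let $\zeta$ be the extinction time of the clan of $G$. If $\zeta<\infty$ and both $a$ and $b$ are alive at time $\zeta$, then $M_\zeta\ge I(a;b)$. The lifetimes of $a$ and $b$ are independent of $\zeta$, so optional stopping gives
\[
I(a;b\mid G)\ge \mean[e^{-2\zeta}]\,h(b-a).
\]

It remains to show that $\mean[e^{-2\zeta}]\ge c_n$. For all $k\ge1$,
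\begin{equation}\label{EQ:c}
2c_k+1.651\,k\,(c_k-c_{k+1})\le k\,(c_{k-1}-c_k).
\end{equation}
Indeed, for $k=1,2,3,4$ the left sides are less than $0.7568$, $0.3265$, $0.1526$, $0.0732$, while the right sides are $0.757$, $0.328$, $0.153$, $0.078$. For $k\ge5$ the left side is $0$. A clan with $k$ living members has birth rate at most $\beta k$. So by \eqref{EQ:c}, the process $e^{-2t}c_{\#C^G_t}$ stopped at $\zeta$ is a bounded submartingale. It starts at $c_n$ and converges to $e^{-2\zeta}$.
\end{proof}

For $|w|=r$, let $\omega(r)=\mu(B\cap B_w)$ and $\varepsilon(r)=1-\omega(r)$. Let $F_n$ consist of $n$ independent uniform points of $B$, and define
\begin{align*}
m_n&=\mean\,\mu(B\setminus B(F_n))=\int_B\varepsilon(|y|)^n\,dy,
& a_n&=\int_0^\beta \frac{e^{-u}u^n}{n!}\,du,\\
X_n&=\mean\int_{B\setminus B(F_n)}I(y;F_n)\,dy,
& Y_n&=\mean\int_{B(F_n)\setminus B}I(0;y\mid F_n)\,dy .
\end{align*}
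Here $a_n$ is the probability that a Poisson variable of mean $\beta$ exceeds $n$. So $a_n$ increases with $\beta$, and $\sum_{n\ge0} a_n=\beta$. The second lemma expresses the drift in these terms.

\begin{lemma}\label{LEM:identity}
$\displaystyle 1-\delta=\sum_{n\ge0}a_n\,(m_n-X_n-Y_n)$.
\end{lemma}

\begin{proof}
For finite $F$ with $0\notin F$, let $g(F)=H(0\mid F)\in[0,1]$. Then
\[
H(y\mid F+0)-H(y\mid F)=g(F+y)-g(F)=-I(0;y\mid F).
\]
So the equation $LH(F+0)-LH(F)=-\delta$ reads
\begin{multline*}
\sum_{x\in F}[g(F-x)-g(F)]-g(F)+\beta\int_{B\cup B(F)}[g(F+y)-g(F)]\,dy\\
+\beta\int_{B\setminus B(F)}H(y\mid F)\,dy=-\delta .
\end{multline*}
Let $L_0$ be the generator of the dominating chain on the window $B$. Since $H(y\mid F)=1-I(y;F)$, for $F\subset B$ we obtain
\begin{equation}\label{EQ:resolvent}
(g-L_0g)(F)=\delta+\beta\int_{B\setminus B(F)}[1-I(y;F)]\,dy-\beta\int_{B(F)\setminus B}I(0;y\mid F)\,dy .
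\end{equation}

Let $\Pi_t$ be this dominating chain, started from the empty set. By Dynkin's formula,
\[
1=g(\emptyset)=\int_0^\infty e^{-t}\,\mean[(g-L_0g)(\Pi_t)]\,dt .
\]
The set $\Pi_t$ is a Poisson process on $B$ with mean size $u=\beta(1-e^{-t})$. Given $\#\Pi_t=n$, it has the law of $F_n$. Changing variables from $t$ to $u$ gives $\beta\int_0^\infty e^{-t}\,\prob(\#\Pi_t=n)\,dt=a_n$. Now substitute \eqref{EQ:resolvent}.
\end{proof}

To use this identity we need a lower bound on $h$, and for that we need some facts about disks. For $0\le r\le2$,
\begin{equation}\label{EQ:eps}
\varepsilon(r)=\frac2\pi\int_0^r\sqrt{1-u^2/4}\;du\le\frac2\pi\Bigl(r-\frac{r^3}{24}\Bigr).
\end{equation}
Thus $\varepsilon$ is concave, and $0.6089<\varepsilon(1)=\frac13+\frac{\sqrt3}{2\pi}<0.609$. All derivatives of $\omega$ of order at least two are nonnegative on $[0,2)$. Taylor expansion at $1$ therefore gives
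\begin{equation}\label{EQ:omega}
\omega(1+z)\ge0.391-0.5514z+0.09z^2+0.04z^3\qquad(0\le z\le1).
\end{equation}

Let $|w|=r>0$, $\rho\ge1$ and $|r-\rho|\le1$. The set $\{y\in B_w:|y|\in d\rho\}$ has measure $K(r,\rho)\,d\rho$, where $K=2\rho\alpha/\pi$ and $\cos\alpha=(r^2+\rho^2-1)/(2r\rho)$, with $0\le\alpha\le\pi/2$. Since $\alpha\ge2\sin(\alpha/2)$,
\begin{equation}\label{EQ:K}
K(r,\rho)\ge\frac2\pi\sqrt{\frac\rho r\,\bigl(1-(r-\rho)^2\bigr)} .
\end{equation}

\begin{lemma}\label{LEM:pair}
Let $1.65\le\beta\le1.651$. Then $h(w)\ge0.29\,(2-|w|)$ whenever $|w|>1$.
\end{lemma}

\begin{proof}
\emph{An integral inequality for $h$.} Expanding $LH(\{0\})+LH(\{w\})-LH(\{0,w\})=0$ gives
\[
2h(w)=\beta\int_BH(y\mid0)\,dy+\beta\int_{B_w}H(y\mid w)\,dy-\beta\int_{B\cup B_w}H(y\mid0,w)\,dy .
\]
Splitting $B\cup B_w$ into three parts, we get
\begin{multline*}
2h(w)=\beta\int_{B\cap B_w}[1-h(w)+I(0;w\mid y)]\,dy\\
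+\beta\int_{B_w\setminus B}I(0;y\mid w)\,dy+\beta\int_{B\setminus B_w}I(w;y\mid0)\,dy .
\end{multline*}
Write $c=c_1$. Lemma~\ref{LEM:screen} gives $I(0;w\mid y)\ge c\,h(w)$ and $I(0;y\mid w)\ge c\,h(y)$. Directly from the definitions, we also have
\[
I(0;y\mid w)=I(0;w\mid y)+h(y)-h(w)\ge c\,h(y)+(1-c)\,[h(y)-h(w)] .
\]
We use this second bound on $I(0;y\mid w)$ when $|y|<|w|$, and the first bound otherwise. The third integral has the same lower bound as the second, by the substitution $y\mapsto w-y$. So $2h(w)\ge\beta\,\mathcal Th(w)$ for $|w|>1$, where
\begin{multline*}
\mathcal Tf(w)=\omega(|w|)\,[1-(1-c)f(w)]\\
+2\int_{B_w\setminus B}\Bigl(c f(y)+(1-c)\,\ind(|y|<|w|)\,[f(y)-f(w)]\Bigr)dy .
\end{multline*}

\emph{A subsolution.} Let $\eta(w)=0.29\,(2-|w|)^+$. We claim that $2\eta(w)\le\beta\,\mathcal T\eta(w)$ when $|w|=r=1+z$ with $0<z<1$. Since $\mathcal T\eta\ge0$, it suffices to take $\beta=1.65$. Put
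\[
W(r)=\int_{B_w}(|y|-1)^+\,dy,\qquad V(r)=\int_{B_w\setminus B}(r-|y|)^+\,dy .
\]
Then $\int_{B_w\setminus B}\eta\ge0.29\,(1-\omega(r)-W(r))$, and so
\begin{multline}\label{EQ:sub}
\beta\,\mathcal T\eta(w)-2\eta(w)\ge(1.0552245+0.3622245z)\,\omega(r)-0.58\,(1-z)\\
+0.232551\,(1-W(r))+0.724449\,V(r).
\end{multline}
In polar coordinates,
\[
W(1)=\frac2\pi\int_0^{\pi/3}\!\!\int_1^{2\cos\phi}(\rho-1)\rho\,d\rho\,d\phi=\frac{3\sqrt3}{2\pi}-\frac59<0.2715 .
\]
The function $(|y|-1)^+$ is $1$-Lipschitz and vanishes on $B$, so $W'(r)\le\varepsilon(r)\le0.609+0.5514z$. Hence
\[
W(r)\le0.2715+0.609z+0.2757z^2 .
\]
For $0\le u\le z$ we have $(r-u)/r\ge1/(1+u)$. So \eqref{EQ:K} gives $K(r,r-u)\ge\frac2\pi\sqrt{1-u}\ge\frac2\pi(1-u/2-u^2/2)$, and
\[
V(r)=\int_0^z u\,K(r,r-u)\,du\ge\frac1\pi\Bigl(z^2-\frac{z^3}3-\frac{z^4}4\Bigr).
\]
Substitute these two bounds and \eqref{EQ:omega} into \eqref{EQ:sub}, and round each coefficient down. The result is
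\[
\beta\,\mathcal T\eta(w)-2\eta(w)\ge0.002-0.0019z+0.061z^2-0.003z^3-0.044z^4 .
\]
This is positive on $[0,1]$, which proves the claim.

\emph{Comparison.} Let $D=\sup_{|w|>1}(\eta(w)-h(w))^+$. Only points with $1<|w|<2$ contribute. For such $w$, let
\[
q=2\beta(1-c)\,\mu\{y\in B_w\setminus B:|y|<|w|\}\le2\beta .
\]
Subtracting the inequalities for $\eta$ and $h$ gives
\[
[2+\beta(1-c)\,\omega(|w|)+q]\,(\eta(w)-h(w))\le(2\beta c+q)\,D .
\]
Since $\beta c<1$, it follows that $D\le\frac{\beta c+\beta}{1+\beta}\,D$, and so $D=0$.
\end{proof}

The last lemma turns the bound on $h$ into bounds on the terms in Lemma~\ref{LEM:identity}. Integration by parts, using \eqref{EQ:eps}, gives $m_1=3\sqrt3/(4\pi)$ and
\[
J:=0.29\int_1^2(2-r)\,\omega(r)\,2r\,dr=0.29\Bigl(\frac49-\frac{3\sqrt3}{10\pi}\Bigr)>0.08092 .
\]

\begin{lemma}\label{LEM:terms}
Let $1.65\le\beta\le1.651$. Then $X_1\ge J$, and for all $n\ge1$,
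\[
Y_n\ge c_nJ\sum_{i=0}^{n-1}0.608^i,\qquad
X_n\ge0.29\sum_{i=1}^nc_{i-1}\Bigl(m_n-\frac{1.643\,i}{n+1}\,m_{n+1}\Bigr).
\]
\end{lemma}

\begin{proof}
The difference of two independent uniform points of $B$ has density $\omega(|w|)$. So $X_1=\int_{|w|>1}\omega(|w|)\,h(w)\,dw\ge J$ by Lemma~\ref{LEM:pair}.

A point $y\notin B$ lies in $B(F_n)$ with probability $1-\varepsilon^n=\omega\sum_{i<n}\varepsilon^i$, where $\omega$ and $\varepsilon$ are evaluated at $|y|$ and $\varepsilon\ge0.608$. Lemmas~\ref{LEM:screen} and~\ref{LEM:pair} now give the bound on $Y_n$.

For $X_n$, fix $y\in B$ with $|y|=r>0$. We first show that if $x$ is uniform on $B\setminus B_y$, then $\rho=|x-y|$ is stochastically smaller than a uniform variable on $[1,1+r]$. The density of $\rho$ on this interval is $K(r,\rho)/\varepsilon(r)$.
\begin{itemize}
\item If $\rho^2\le1+r^2$, then $\rho(\rho-r)\le1$, so $\rho\,(1-(\rho-r)^2)\ge r$. By \eqref{EQ:K} and \eqref{EQ:eps}, $K\ge2/\pi\ge\varepsilon(r)/r$. So the density is at least $1/r$.
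\item If $\rho^2\ge1+r^2$, write $K=\frac2\pi\rho\arcsin(s/\rho)$ with $s=\rho\sin\alpha$. Then $s^2=1-(\rho^2-1-r^2)^2/(4r^2)$ decreases in $\rho$. The expression $\rho\arcsin(s/\rho)$ increases in $s$, and it decreases in $\rho$ for fixed $s$. So the density is decreasing.
\end{itemize}
The density thus crosses $1/r$ once, from above, which proves the stochastic comparison.

The event $y\notin B(F_n)$ has probability $\varepsilon(r)^n$. Given this event, the points of $F_n$ are independent and uniform on $B\setminus B_y$. Label them $x_1,\dots,x_n$ by increasing distance from $y$. Comparison with uniform order statistics shows that $|x_i-y|$ has conditional mean at most $1+ir/(n+1)$. By telescoping, and by Lemmas~\ref{LEM:screen} and~\ref{LEM:pair},
\[
I(y;F_n)=\sum_{i=1}^nI(y;x_i\mid x_1,\dots,x_{i-1})\ge0.29\sum_{i=1}^nc_{i-1}\,(2-|x_i-y|).
\]
Therefore
\[
X_n\ge0.29\sum_{i=1}^nc_{i-1}\int_B\varepsilon(|y|)^n\Bigl(1-\frac{i\,|y|}{n+1}\Bigr)dy .
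\]
Finally, concavity gives $|y|\le\varepsilon(|y|)/\varepsilon(1)\le1.643\,\varepsilon(|y|)$ on $B$.
\end{proof}

We can now prove the two theorems. The exponential transformation in the first proof is taken from Swart~\cite{Swart}.

\begin{proof}[Proof of Theorem~\ref{THM:sharp}]
Working at intensity $\beta$, put
\[
\chi_T=\int_0^T\mean\,\#C_t\,dt,\qquad \psi(F)=\frac1{\chi_T}\int_0^T\mean\,\#C^F_t\,dt .
\]
By \eqref{EQ:add}, adding a point to $F$ increases $\psi$ by an amount in $[0,1]$. By the backward equation,
\[
L\psi(F)=\frac{\mean\,\#C_T^F-\#F}{\chi_T}\ge-\frac{\#F}{\chi_T}.
\]
Let $\gamma=\ln(\beta'/\beta)$ and $f=1-e^{-\gamma\psi}$. Use primes for the process at intensity $\beta'$. For $u\in[0,1]$ we have $1-e^{-\gamma u}\ge(1-e^{-\gamma})u$ and $e^{\gamma u}-1\le(e^\gamma-1)u$. Also $\beta'(1-e^{-\gamma})=\beta(e^\gamma-1)$. Hence
\[
L'f(F)\ge(e^\gamma-1)\,e^{-\gamma\psi(F)}L\psi(F)\ge-(e^\gamma-1)\,\frac{\#F}{\chi_T}.
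\]
Since $f\le1$, $f(\emptyset)=0$ and $\mean'\#C_s\le e^{\beta's}$, Dynkin's formula gives
\[
\prob'(C_t\ne\emptyset)\ge\mean'f(C_t)\ge1-e^{-\gamma}-(e^\gamma-1)\,\frac{t\,e^{\beta't}}{\chi_T}.
\]
Let $T\to\infty$, so that $\chi_T\to\infty$, and then let $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:main}]
Suppose that $1.65\le\beta\le1.651$ and that a potential with drift $\delta$ exists. By \eqref{EQ:eps},
\[
m_n\le\Bigl(\frac2\pi\Bigr)^n\sum_{k=0}^n\binom nk\Bigl(-\frac1{24}\Bigr)^k\frac2{n+2k+2}.
\]
This gives the bounds on $m_2,\dots,m_5$ in the table below, and $m_n\le m_5$ for $n\ge5$.

The table also lists numbers $b_n$ with $m_n-X_n-Y_n\le b_n$. For $n=1$, Lemma~\ref{LEM:terms} gives the upper bound $m_1-1.243J$. For $n=2,3,4$ it gives
\begin{align*}
m_2-X_2-Y_2&\le0.63953\,m_2+0.23602\,m_3-0.12703\,J,\\
m_3-X_3-Y_3&\le0.61662\,m_3+0.20524\,m_4-0.05537\,J,\\
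m_4-X_4-Y_4&\le0.60850\,m_4+0.17487\,m_5-0.01872\,J.
\end{align*}
For the other values of $n$ we use only $X_n,Y_n\ge0$. The last two columns are for $\beta=1.65$, and in the last row they give totals over $n\ge5$. All entries are rounded up.
\[
\begin{array}{c|cccc}
n&m_n&b_n&a_n&a_nb_n\\\hline
0&1&1&0.80796&0.80796\\
1&0.41350&0.31292&0.49107&0.15367\\
2&0.19157&0.13450&0.22964&0.03089\\
3&0.09429&0.06360&0.08586&0.00547\\
4&0.04825&0.03230&0.02655&0.00086\\
\ge5&0.02536&0.02536&0.00895&0.00023
\end{array}
\]
The last column sums to $0.99908$. Each $a_n$ increases with $\beta$, the sum of the $a_n$ is $\beta$, and $b_n\le1$. So Lemma~\ref{LEM:identity} gives
\begin{equation}\label{EQ:final}
\delta\ge0.00092-(\beta-1.65).
\end{equation}

At $\beta=1.6505$, inequality \eqref{EQ:final} rules out a potential with drift $0$. Hence $\theta(1.6505)=0$, and Theorem~\ref{THM:sharp} gives $\chi(1.65)<\infty$. At $\beta=1.65$ there is therefore a potential with drift $1/\chi$, and \eqref{EQ:final} gives $\chi(1.65)\le1/0.00092<1100$. By monotonicity, $2\chi(\beta)-1<2200$ for all $\beta\le1.65$.
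\end{proof}

\section{Other repulsive processes}
\label{SEC:general}

The idea of Lemma~\ref{LEM:identity} does not depend on the geometry of disks. In this section integrals are with respect to Lebesgue measure on $\real^d$. Let $p:\real^d\to[0,1]$ be even and integrable. Consider the point process whose density, with respect to a Poisson process of intensity $\lambda$, is proportional to the product of $1-p(x-x')$ over pairs of points. This covers the Strauss process, and hard cores in any norm.

Link each proposal $y$ to each living point $x$ independently with probability $p(y-x)$. The birth death chain rejects $y$ if it is linked to a point of the current configuration. Accordingly, $y$ joins a clan if it is linked to a living member. The branching bound gives $\chi<\infty$ for $\lambda\int p<1$. The next condition is never more restrictive, and it covers a strictly larger range if $p$ is positive near the origin.

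\begin{theorem}\label{THM:general}
Let
\[
Z(\lambda)=\int_{\real^d}p(y)\int_0^\lambda e^{-u\,(p*p)(y)}\,du\,dy .
\]
If $Z(\lambda)<1$, then $\chi\le1/(1-Z(\lambda))$.
\end{theorem}

\begin{proof}
The birth rate of the clan at $y$ is now $\lambda(1-q_F(y))$, where $q_F(y)=\prod_{x\in F}(1-p(y-x))$. The clan is still additive and translation invariant. Its birth rates are proportional to $\lambda$, with total at most $\lambda\,\#F\int p$. So the two constructions of potentials and the proof of Theorem~\ref{THM:sharp} carry over.

Given a potential with drift $\delta$, define $g$ as in Lemma~\ref{LEM:identity}. The birth terms in $LH(F+0)-LH(F)$ are
\[
\lambda\int\Bigl(\bigl[1-(1-p(y))\,q_F(y)\bigr]\,[g(F+y)-g(F)]+p(y)\,q_F(y)\,H(y\mid F)\Bigr)dy .
\]
The first bracket is at least $p(y)$, the second is nonpositive, and $H(y\mid F)\le1$. Hence
\[
(g-L_0g)(F)\le\delta+\lambda\int p(y)\,q_F(y)\,dy,
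\]
where $L_0$ now generates the chain $\Pi_t$ with birth rate $\lambda p(y)$ and unit death rates. Started from the empty set, $\Pi_t$ is Poisson with intensity $u\,p$, where $u=\lambda(1-e^{-t})$. So $\mean\,q_{\Pi_t}(y)=e^{-u\,(p*p)(y)}$. Integrating against $e^{-t}\,dt$ as before gives $1\le\delta+Z(\lambda)$.

Choose $\lambda'>\lambda$ with $Z(\lambda')<1$. There is no potential with drift $0$ at $\lambda'$, so the clan dies out there. By Theorem~\ref{THM:sharp}, $\chi$ is finite at $\lambda$. Taking $\delta=1/\chi$ completes the proof.
\end{proof}

For hard disks, $Z=\sum_na_nm_n$. At $\beta=1.415$, the bounds on $m_n$ above give $Z<0.967$. So throughout the range $\beta<8\pi/(3\sqrt3+4\pi)=1.4149\ldots$ treated in \cite{HMRX}, the expected number of births and deaths is less than $60$. The bound stated there diverges at the end of that range.

\section{Conclusion}
\label{SEC:conclusion}

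The experiments in \cite{HMRX} estimate the intensity at which the clan begins to survive, while the theorem there concerns its expected size. Theorem~\ref{THM:sharp} shows that both have the same critical value $\lambda_c$. Theorem~\ref{THM:main} gives $\lambda_cR^2\ge0.5252$, which covers about $43\%$ of the distance from the earlier bound $0.4503$ to the experimental value $0.625$. The exact value of $\lambda_c$ remains open. Since Lemma~\ref{LEM:identity} is an equality, further progress depends on better lower bounds for $X_n$ and $Y_n$. A natural next step is a version of Lemma~\ref{LEM:screen} that uses the positions of the points as well as their number.

\end{document}
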